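# Maximizing the Average Benefit of a Periodic Drone Fleet under Size Limits in Deterministic $O(m^{1+\delta})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kats and Levner maximize the average benefit per drone for $n$ periodic tasks in $O(n^3)$ time. For every fixed $\delta>0$, we solve their problem deterministically with $O(m^{1+\delta})$ arithmetic operations, where $m\le n^2$ is the number of allowed transitions between tasks. Profits are arbitrary real numbers, and a transition may take polynomially many periods. The same bound holds under lower and upper limits on the fleet size, provided the schedule may repeat after several periods. Both results follow from a more general one. A ratio of two real linear forms with positive denominator can be maximized within this bound over the assignment polytope cut by a fixed number of integer constraints with polynomially bounded coefficients.

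**Keywords:** periodic scheduling; fleet of drones; fractional assignment; side constraints; strongly polynomial algorithm

## 1. Introduction

An operator who flies a repeating timetable must decide which task each drone performs next. These decisions determine both the benefit of the fleet and the number of drones it needs. Kats and Levner [1] maximize the ratio of the two in $O(n^3)$ time. Their input has only $O(n^2)$ numbers, and their optimum may require more drones than the operator owns. We address both points.

Time means the number of arithmetic operations and comparisons on reals, together with ordinary word operations. The two problems below are defined in Sections 3 and 4.

**Theorem 1.** Fix $C$ and $\delta>0$. Consider the fleet problem with size limits (Problem A), with $m$ transitions, real profits and integer lags at most $m^C$. It can be solved deterministically in $O(m^{1+\delta})$ time. In particular, the problem of [1] can be solved in $O(n^{2+\delta})$ time for every fixed $\delta>0$.

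**Theorem 2.** Fix $d$, $C$ and $\delta>0$. Consider the fractional assignment problem with real numerator, real positive denominator and $d$ integer side constraints whose coefficients are at most $m^C$ in absolute value (Problem FAP). An optimal vertex of its feasible polytope can be found, or infeasibility detected, deterministically in $O(m^{1+\delta})$ time.

Section 2 reviews earlier work. Section 3 describes the problem, and Section 4 reduces it to Problem FAP. Section 5 reduces Problem FAP to a dynamic graph problem. Section 6 collects tools, and Section 7 constructs potentials that survive edge deletions. Section 8 solves the dynamic problem, and Section 9 concludes.

## 2. Previous work

Karzanov and Livshits [2] and Orlin [3] minimized the fleet for a periodic timetable. Orlin [4] optimized cost for a fixed fleet by turning a stationary fractional flow into a periodic integral one; Proposition 1 uses his idea. Kats and Levner [1] treated the ratio objective by adapting the $O(nm+n^2\log n)$ parametric algorithm of Gassner and Klinz [5].

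General fractional assignment is studied in [6–9]. A constant denominator already gives the assignment problem with real costs, for which the best published strongly polynomial bound we know is $O(nm+n^2\log n)$ [10]. Side constraints can be handled in strongly polynomial time [11–13], with much larger polynomials.

Minimum-cost flow with polynomially bounded integer data takes almost-linear time [14–16], and even near-linear expected time [17]. Binary search then solves the problem of [1] for small integer profits, but its running time grows with their bit length. For real data, randomized almost-linear time was recently reached for shortest paths [18].

The closest work to our method is that of van den Brand et al. [16]. From it we take dual descent along cuts, lazy detection of changed edges, and a dynamic cut sparsifier. Discarding arcs of large slack follows Tardos [11] and Chubanov [19], and recursion on smaller core graphs follows [14,16]. We also use barycentric spanners [20], repeated peeling [21], the averaging over cones used in coboundary expansion [22], and routing with exponential lengths [23]. The new ingredient is Proposition 2. It adds a fixed number of arbitrary real directions to the cut directions, at a cost independent of their magnitudes.

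## 3. Description of the problem

There are $n$ tasks. Write $(i,t)$ for the copy of task $i$ in period $t\in\mathbb Z$. The generating graph has $m\ge n$ arcs. An arc $e=(i,j)$ allows a drone that performed $(i,t)$ to perform $(j,t+k_e)$ next, earning a real profit $p_e$. The *lag* $k_e$ is a nonnegative integer, and every directed cycle has positive total lag. In [1], $k_e\le3$.

A *schedule* chooses one transition out of every copy so that every copy is entered exactly once. It splits into infinite chains, one for each drone. It is *periodic* if it repeats after some whole number of periods. Let $K$ be its number of chains and $E$ its average profit per period.

**Problem A.** Given integers $K^-\le K^+$, find a periodic schedule that maximizes $E/K$ subject to $K^-\le K\le K^+$, or report that none exists.

Without the limits, this is the problem of [1].

**Illustrative example.** Take two tasks. Each has a loop of lag 1 and profit 1, and the two arcs between them have lag 2 and profit 4. The two assignments give $(K,E)=(2,2)$ and $(4,8)$. With $K^+=3$, the only feasible assignment has ratio 1. The construction below gives a schedule that repeats every two periods, uses three drones and has ratio $5/3$.

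## 4. Reduction to the fractional assignment problem

Split each task into a row vertex and a column vertex, and direct the arc $(i,j)$ from row $i$ to column $j$. Let $\mathcal P$ be the set of $x\in\mathbb R^m_{\ge0}$ that sum to 1 at every vertex. Its vertices are the assignments.

**Problem FAP.** Given $p,q\in\mathbb R^m$ with $q\cdot x>0$ on $\mathcal P$, and given $B\in\mathbb Z^{d\times m}$ and $b\in\mathbb Z^d$, maximize $p\cdot x/q\cdot x$ over $\{x\in\mathcal P: Bx\le b\}$.

For $d=0$ an optimal vertex is an assignment. For $d>0$ it may be fractional.

**Proposition 1.** Take $q=k$ and the side constraints $K^-\le k\cdot x\le K^+$. Then Problems A and FAP have the same value, and an optimal vertex yields a description of an optimal schedule in $O(m)$ time.

*Proof.* The arc frequencies of a periodic schedule form a point $x\in\mathcal P$ with $E=p\cdot x$. Each chain crosses each boundary between periods exactly once. Averaging over the boundaries gives $K=k\cdot x$.

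Conversely, let $x$ be a vertex of the feasible polytope. If $x$ is an assignment, repeat it in every period. Otherwise $k\cdot x\in\{K^-,K^+\}$, and $x$ lies inside an edge $[x^0,x^1]$ of $\mathcal P$ with $\ell=k\cdot(x^1-x^0)>0$. Hence $x=x^0+(r/\ell)(x^1-x^0)$ for an integer $r$.

The assignments $x^0$ and $x^1$ differ on one alternating cycle, and going around it shifts time by $\ell$. The copies of its arcs therefore form $\ell$ disjoint infinite alternating paths, each invariant under a shift by $\ell$. Use $x^1$ on $r$ of these paths and $x^0$ everywhere else. This periodic schedule has frequencies $x$. ∎

Thus Theorem 1 follows from Theorem 2.

## 5. Reduction to a dynamic graph problem

### 5.1 The dynamic problem

A *labelled graph* has oriented edges, each with a weight $w_e>0$ and a label $a_e\in\mathbb R^D$, where $D$ is fixed. For $e=(u,v)$ write $\nabla_e y=y(u)-y(v)$. For $\lambda\in\mathbb R^D$ and $y\in\mathbb R^V$, the *value* of $e$ is $a_e\cdot\lambda+\nabla_e y$. Put
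$$\|(\lambda,y)\|=\sum_e w_e\,|a_e\cdot\lambda+\nabla_e y|.$$
For $\Phi:V\to\mathbb R^D$, let $\Phi\lambda$ be the function $v\mapsto\Phi(v)\cdot\lambda$. Vertices also carry real *charges* $g(v)$, and $g(X)=\sum_{v\in X}g(v)$.

**Proposition 2.** Fix $D$ and $\delta_0>0$. Let $M$ be large, $\kappa=M^{\delta_0}$ and $0<\sigma\le1$. Suppose a labelled graph is built from the empty graph by at most $M$ vertex insertions, edge insertions, edge deletions and charge changes. Suppose its weights are polynomially bounded integer multiples of a fixed unit. In total time $O(\kappa M/\sigma)$, a deterministic structure does the following.

It maintains implicitly a map $\Phi:V\to\mathbb R^D$ and a family of vertex sets $X$ with prices $c(X)\ge0$. It maintains explicitly a function $\nu(\lambda)$ that is a sum of $O(1)$ absolute values of linear forms. At all times:

**(a)** $\|(\lambda,\Phi\lambda)\|\le\nu(\lambda)$ and $\|(0,1_X)\|\le c(X)$.

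**(b)** For every $(\lambda,y)$ there are numbers $z_X$ with
$$y=\Phi\lambda+\sum_X z_X1_X,\qquad \nu(\lambda)+\sum_X c(X)|z_X|\le\kappa\|(\lambda,y)\|.$$

**(c)** The vector $\sum_v g(v)\Phi(v)$ is available. So are $g(X)$ and $c(X)$ for a set maximizing $|g(X)|/c(X)$ among the sets of positive price.

**(d)** The structure stores a pair $(\Lambda,Y)$, initially zero, and supports $M$ coordinate queries and $M$ *moves*. A move adds either $(\lambda,\Phi\lambda)$ with $\nu(\lambda)\le1$, or $(0,z1_X)$ with $|z|c(X)\le1$ for the set in (c).

**(e)** It *reports* edges so that, after every operation, the value of each edge $e$ under $(\Lambda,Y)$ is within $\sigma/w_e$ of its value at its insertion or last report. After $J$ moves there have been at most $\kappa J/\sigma$ reports.

The proof is in Section 8.

### 5.2 Algorithm A

Assume for now that Problem FAP is feasible. We first make its optimum unique.

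Let $x$ be a vertex of the feasible polytope. Its support contains an assignment, and $x$ differs from that assignment by a combination of fundamental cycles of the support. The tight side constraints must determine the coefficients of this combination. So there are at most $d$ fundamental cycles. By Cramer's rule, the coordinates of $x$ have a common denominator at most some known $\Delta=m^{O(1)}$.

Number the arcs $1,\dots,m$ and put $\tau_e=(3\Delta^2)^{-e}$. Two distinct vertices differ by at least $\Delta^{-2}$ in their first differing coordinate, so $\tau$ separates them. Maximizing first the ratio and then $\tau\cdot x$ therefore gives a unique optimum $x^*$. It is a vertex, so its nonzero coordinates are at least $1/\Delta$.

Give arc $e$ the label $a_e=(p_e,q_e,\tau_e,B_e)$, so that $D=d+3$, and write $Ax=\sum_e x_ea_e$. Let $R\subset\mathbb R^D$ be the polyhedron on which the last $d$ coordinates are at most $b$. Call $\beta$ *better* than $\beta'$ if $(\beta_1/\beta_2,\beta_3)$ is lexicographically larger than $(\beta'_1/\beta'_2,\beta'_3)$.

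Take $M=\lceil m^{1/(1-5\delta_0)}\rceil$, so that $M=\Theta(m\kappa^5)$. Put
$$\varepsilon=\frac1{4\kappa},\qquad \sigma=\frac{\varepsilon}{16},\qquad \chi(s)=\frac1s+\frac1{s^2}.$$
Choose $S=m^{O(1)}$ with $S>\Delta S_0$, where $S_0=2m+m\ln(2S)$.

An arc is *live* until it is discarded. A live arc has *slack* $s_e=1+a_e\cdot\Lambda+\nabla_eY$, and a discarded arc keeps its last slack. Whenever an arc is inserted, its weight is a multiple of a fixed unit $m^{-O(1)}$, chosen so that $|w_e/\chi(s_e)-1|\le\sigma$.

The charges are $g=\operatorname{div}w-\operatorname{div}x$. Here $\operatorname{div}$ is outflow minus inflow, $w$ is zero on discarded arcs, and $x$ is any point of $\mathcal P$.

*Initialization*

**Step 1.** Insert all vertices and arcs, and set the charges.

*Iterative procedure*

**Step 2.** If the set in (c) has $|g(X)|>\varepsilon c(X)$, choose the direction $(0,\operatorname{sign}g(X)\cdot1_X/c(X))$ and go to Step 4.

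**Step 3.** Put
$$\xi=Aw+\sum_vg(v)\Phi(v),\qquad Z=\{\beta:\lambda\cdot\beta\le\nu(\lambda)\text{ for all }\lambda\}.$$

- If $R$ misses $\xi+\varepsilon Z$, put $R'=R$.
- Otherwise, find a best point $\hat\beta$ of $R\cap(\xi+2\varepsilon Z)$, choosing it in $\xi+\varepsilon Z$ if possible. If this is possible, go to Step 5. If not, put $\theta=\hat\beta_1/\hat\beta_2$ and
$$R'=\{\beta\in R:\ \beta_1>\theta\beta_2,\ \text{ or }\ \beta_1=\theta\beta_2\text{ and }\beta_3\ge\hat\beta_3\}.$$

Find $\lambda$ with $\nu(\lambda)=1$ and $\lambda\cdot(\beta-\xi)\le-\varepsilon$ for all $\beta\in R'\cap(\xi+\operatorname{span}Z)$. Choose the direction $(\lambda,\Phi\lambda)$.

**Step 4.** Move by $\varepsilon/8$ times the chosen direction. While a reported arc $e$ remains unprocessed, compute $s_e$ and delete $e$. Discard it if $s_e>S$, and otherwise reinsert it with a new weight. Keep $g$ and $Aw$ up to date. Return to Step 2.

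*Solution*

**Step 5.** Output the vector $x$ supported on the live arcs that sums to 1 at every vertex and satisfies $Ax=\hat\beta$.

### 5.3 Correctness and complexity of Algorithm A

**Proposition 3.** Suppose $x^*$ is supported on the live arcs. Then either Steps 2 and 3 lead to Step 5 and the output is $x^*$, or they choose a direction whose values $v_e$ on the live arcs satisfy
$$\sum_e w_e|v_e|\le1,\qquad (x^*-w)\cdot v\le-\varepsilon. \tag{1}$$

*Proof.* The first inequality follows from (a). For the values $v$ of any pair $(\lambda,y)$,
$$(x^*-w)\cdot v=\lambda\cdot(Ax^*-Aw)-g\cdot y. \tag{2}$$
This proves (1) in Step 2.

For $y=\Phi\lambda$, the right side of (2) is $\lambda\cdot(Ax^*-\xi)$. By (a) and (2), $\nu(\lambda)=0$ implies $\lambda\cdot(Ax^*-\xi)=0$, so $Ax^*\in\xi+\operatorname{span}Z$. Likewise $c(X)=0$ implies $g(X)=0$. Hence in Step 3 every set satisfies $|g(X)|\le\varepsilon c(X)$.

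We claim that every $\beta\in\xi+2\varepsilon Z$ equals $Ax$ for some $x\in\mathcal P$ whose support is exactly the set of live arcs. By (b), for all $(\lambda,y)$,
$$\lambda\cdot(\beta-Aw)-g\cdot y=\lambda\cdot(\beta-\xi)-\sum_Xz_Xg(X)\le2\varepsilon\kappa\|(\lambda,y)\|=\tfrac12\|(\lambda,y)\|.$$
The right side is the support function of $\{(Af,\operatorname{div}f):|f_e|\le w_e/2\}$. So this set contains $(\beta-Aw,-g)$, and $x=w+f$ proves the claim.

Suppose the algorithm goes to Step 5. If $Ax^*$ were better than $\hat\beta$, then points near $\hat\beta$ on the segment between them would be better points of $R\cap(\xi+2\varepsilon Z)$. So the point $x$ supplied by the claim for $\hat\beta$ is optimal, and it equals $x^*$. The live arcs are thus exactly the support of $x^*$. A second solution of the equations in Step 5 would give a second optimum near $x^*$, so the output is $x^*$.

Otherwise $R'$ is convex, contains $Ax^*$ and misses $\xi+\varepsilon Z$. The latter set is symmetric about $\xi$ and has full dimension in $\xi+\operatorname{span}Z$. Separation inside this affine space gives the required $\lambda$, and (2) gives (1). ∎

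*Proof of Theorem 2.* Consider the following sum over all arcs:
$$\Psi=\sum_e\left(x_e^*s_e+\frac1{s_e}-\ln s_e\right).$$
Initially $\Psi\le2m$. We show by induction that every move lowers $\Psi$ by at least $\varepsilon^2/12$, and that no arc in the support of $x^*$ is discarded.

The function $1/\chi(s)=s^2/(s+1)$ is 1-Lipschitz for $s>0$. By (e) and (1), throughout a move each live slack is within $(\sigma+\varepsilon/8)/w_e$ of its value when $w_e$ was set. Therefore
$$|w_e/\chi(s_e)-1|\le\varepsilon/4,\qquad 0<s_e\le2S.$$
In particular $|\chi(s_e)-w_e|\le\varepsilon w_e/3$. The derivative of $\Psi$ in the chosen direction is
$$\sum_{e\text{ live}}(x_e^*-\chi(s_e))v_e\le-\varepsilon+\varepsilon/3,$$
which gives the stated decrease.

From $\Psi\le2m$ and $s_e\le2S$ we get $x^*_es_e+1/s_e\le S_0$ for every arc. Hence $s_e>S$ implies $x_e^*<1/\Delta$, that is, $x_e^*=0$. This completes the induction. It also shows that all weights are polynomially bounded.

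Since $\Psi\ge-m\ln(2S)$, there are $O(\kappa^2m\log m)$ moves and $O(\kappa^4m\log m)$ reports. The limit of $M$ operations is therefore respected for large $m$.

Step 3 solves linear and linear-fractional programs of constant size. Rounding a weight takes $O(\log m)$ comparisons. Step 5 takes $O(m)$ time, because elimination along a spanning forest leaves at most $d$ unknowns. The total time is $O(\kappa^2M)=m^{1+O(\delta_0)}$, and we take $\delta_0$ small.

Finally, on an arbitrary input, stop if a step is undefined or one of the above bounds on slacks or operations fails, and check any output for feasibility. A failure proves infeasibility. ∎

## 6. Tools

We use four known results. The algorithms are deterministic, and their numerical data are integers polynomially bounded in the size $N$. Below, $\gamma=N^{o(1)}$.

**(T1) Cut sparsifiers** [16, Section 4: Theorem 4.4, the accompanying dependency graph, and Remark 4.6]. For a weighted graph built by $N$ updates, the following can be maintained explicitly in total time $N^{1+o(1)}$.

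- A forest $T$ whose nodes include the vertices, with capacities $c_f$ and no path of more than $\gamma$ edges. Every function $z$ on the nodes satisfies
$$\sum_e w_e|\nabla_ez|\le\sum_{f\in T}c_f|\nabla_fz|. \tag{3}$$
Every function on the vertices has an extension $z$ to the nodes with
$$\sum_{f\in T}c_f|\nabla_fz|\le\gamma\sum_ew_e|\nabla_ez|. \tag{4}$$
- An acyclic *dependency graph* with a node for each forest edge and each graph edge, and possibly other nodes. At most $\gamma$ paths end at any node. The graph edges reachable from a forest edge $f$ include all those whose path in $T$ uses $f$, and have total weight at most $\gamma c_f$.

The inequalities are stated in [16] for cuts; the form above follows by summing over level sets. To allow an empty or disconnected graph, multiply the weights by a large polynomial and add a unit-weight star on all future vertices. Then drop the tree edges whose capacity is below the multiplier, and scale back. After rounding up and truncating at the largest possible total weight, the capacities are polynomially bounded positive integers.

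**(T2) Minimum-cost flow** [15, Theorem 1.1; 16, Theorem 1.6]. A minimum-cost flow can be computed in $N^{1+o(1)}$ time. Optimal potentials are distances in the residual network and can be read from a second such computation. In the same total time, one can decide after each edge deletion whether the minimum cost is still at most a fixed threshold.

**(T3) Approximate shortest paths** [24, Theorem 1.2 and Remark 4.2]. After $N^{1+o(1)}$ preprocessing, an undirected graph can be updated in $N^{o(1)}$ time per edge insertion or deletion. A $\gamma$-approximate shortest path between given vertices can be returned in $N^{o(1)}$ time per path edge.

**(T4) Flow–cut gap** [25]. Suppose every cut of an undirected graph separates at most $\Gamma$ demand pairs per cut edge. Then the pairs can be routed fractionally with congestion $O(\Gamma\log N)$.

**Proposition 4.** Given $r_1,\dots,r_N\in\mathbb R^D$, each of the following takes $O(N\log N)$ time.

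1. Choose linearly independent vectors among them that express every $r_i$ with coefficients of size $N^{O(1)}$.
2. Given $t$, *flag* at most $Dt$ of them so that the following holds for all $\lambda$ and $\mu$. If $|r_i\cdot\lambda|\le\mu$ with at most $t$ exceptions, then $|r_i\cdot\lambda|\le N^{O(1)}\mu$ for every unflagged $i$.
3. Choose a *median* $r$ among them so that the following holds for all $\lambda,\pi,\mu$. If $|r_i\cdot\lambda-\pi|\le\mu$ with fewer than $N/(D+1)$ exceptions, then $|r\cdot\lambda-\pi|\le N^{O(1)}\mu$.

*Proof.* Place the vectors at the leaves of a balanced binary tree. Each node keeps a basis of maximum volume among the at most $2D$ vectors kept by its children. By Cramer's rule, those vectors have coefficients of absolute value at most 1 in this basis. The root basis therefore expresses every vector with coefficients whose absolute values sum to at most $D^{\lceil\log_2N\rceil}$. This proves part 1.

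For part 2, repeat $t$ times: flag the root basis, remove it and repair the tree. If some round flags no exception, its basis bounds all unflagged vectors. Otherwise all exceptions have been flagged.

For part 3, apply part 2 to the vectors $(r_i,1)$ with $t=\lceil N/(D+1)\rceil-1$, and take an unflagged vector. ∎

**Proposition 5.** Under the hypothesis of (T4), in a graph with at most $N$ vertices and edges, the pairs can be joined by paths with congestion $\Gamma N^{o(1)}$. This takes $\Gamma N^{1+o(1)}$ time, plus $N^{o(1)}$ per pair.

*Proof.* By (T4), for any edge lengths the distances of the pairs sum to at most $\Gamma'=O(\Gamma\log N)$ times the total edge length. Start with unit lengths. Route the pairs one at a time by (T3), removing cycles from the paths. Double the length of an edge after every $G=\lceil2\gamma\Gamma'\rceil$ uses.

Let $\ell$ be the current total edge length. The lengths of the paths, measured when they were chosen, sum to at least $G(\ell-N)$ and at most $\gamma\Gamma'\ell\le G\ell/2$. So $\ell\le2N$, and each edge is used $O(G\log N)$ times. The same upper bound limits the total size of the returned paths. ∎

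## 7. Potentials that survive deletions

Deleting one edge can reduce $\min_y\|(\lambda,y)\|$ by an arbitrarily large factor. This is the main difficulty with real labels. We prepare for any $t$ deletions by setting aside slightly more than $t$ edges.

### 7.1 A robust potential

**Proposition 6.** Fix $\eta>0$. Given a labelled graph with at most $N$ vertices and edges, and an integer $t\ge0$, one can find in $O(N^{1+\eta})$ time a map $\Phi^0:V\to\mathbb R^D$ and a set $U$ of $O(N^\eta t)$ edges with the following property. Whenever $|a_e\cdot\lambda+\nabla_ey|\le\mu$ for all but at most $t$ edges,
$$|(a_e+\nabla_e\Phi^0)\cdot\lambda|\le N^{O(1)}\mu\qquad\text{for all }e\notin U.$$

*Proof.* The construction does not depend on $(\lambda,y,\mu)$. For the analysis, fix such a triple and call the at most $t$ edges *exceptional*. Write $\approx$ for equality up to $N^{O(1)}\mu$. Fix an integer $h>3/\eta$ and put $Q=\lceil(2N)^{1/h}\rceil$.

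*(i) Words and paths.* Take the forest of (T1) for unit weights and root its trees. Attach each graph vertex as a new leaf below its node.

For a node $u$, let $\partial u$ be the set of edge ends that lie at a leaf in the subtree of $u$ and whose other end does not. For an original non-root node, (3) shows that $|\partial u|$ is at most the capacity of its parent edge. For an internal node $u$, let $I_u$ be the union of the sets $\partial u'$ over its children $u'$. Then $\partial u\subseteq I_u$ and $\sum_u|I_u|=O(\gamma N)$.

If $I_u\ne\emptyset$, put $Q_u=\lceil|I_u|^{1/h}\rceil$. Map the *words* in $\{1,\dots,Q_u\}^h$ onto $I_u$, at most $2^h$ words to each element. Each word thus sits at a vertex. Two words of $u$ are *adjacent* if they differ in exactly one position.

Suppose the forest path between two adjacent words of $u$ uses the parent edge of $u''$. Then $u$ is a proper ancestor of $u''$, and one of the two words maps into $\partial u''$. So that edge is used by $O(\gamma Q|\partial u''|)$ pairs. By (4), every cut of the graph separates $O(\gamma^2Q)$ pairs per cut edge. Proposition 5 joins all adjacent pairs by paths with congestion $\Gamma=QN^{o(1)}$.

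Let $\alpha(\omega,\omega')=-\alpha(\omega',\omega)$ be the signed sum of the labels on the path from $\omega$ to $\omega'$, and let $\alpha(\omega,\omega)=0$. If the path has no exceptional edge, then
$$\alpha(\omega,\omega')\cdot\lambda\approx y(\omega')-y(\omega). \tag{5}$$

*(ii) Tests.* Write $\omega[j\leftarrow i]$ for $\omega$ with its $j$-th letter replaced by $i$. A *test* consists of an ordered adjacent pair $(\omega,\omega')$ differing in position $l$, a position $j\le l$, and a letter $i$. Its vector is the sum of $\alpha$ around the closed walk
$$\omega,\quad\omega',\quad\omega'[j\leftarrow i],\quad\omega[j\leftarrow i],\quad\omega.$$
There are $O(Q^2\gamma N)$ tests, and each adjacent pair occurs in $O(Q)$ of these walks. By (5), all but $t_1=O(Q\Gamma t)$ test vectors have product $\approx0$ with $\lambda$. Apply Proposition 4(2) with parameter $t_1$. Then every unflagged test has product $\approx0$.

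*(iii) A potential at each node.* For a word $o$ of $u$, let $\omega^j$ be $\omega$ with its first $j$ letters replaced by those of $o$. Put
$$\Phi_u(\omega)=\sum_{j=1}^h\alpha(\omega^j,\omega^{j-1}).$$
Let $\omega$ and $\omega'$ be adjacent and differ in position $l$. By telescoping, $\Phi_u(\omega)+\alpha(\omega,\omega')-\Phi_u(\omega')$ is the sum of the vectors of the tests $((\omega^{j-1},\omega'^{\,j-1}),j,o_j)$ for $j\le l$. We say that the pair *uses* these tests.

A given test with position $j$ is used only when $o$ has one particular prefix of length $j$, and then by $Q_u^{j-1}$ pairs. Averaged over $o$, it is used at most once. By accumulating counts over prefixes, choose $o$ so that the number of pairs using a flagged test is at most the number of flagged tests of $u$.

Call an ordered adjacent pair *bad* if it uses a flagged test or its path contains an exceptional edge. Let $b_u$ count the bad pairs of $u$, so that $\sum_ub_u\le Dt_1+2\Gamma t$. For every other pair, the values of $\Phi_u(\omega)\cdot\lambda-y(\omega)$ at its two words agree up to $\approx$.

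Join each word to each word by changing positions in increasing order. Every ordered adjacent pair lies on $Q_u^{h-1}$ of these routes. So some starting word reaches all but at most $b_u$ words without meeting a bad pair.

Choose one word for each element of $I_u$, so that $\Phi_u$ is defined on $I_u$. We have shown that there is a number $\pi_u$ with
$$\Phi_u(\iota)\cdot\lambda-y(\iota)\approx\pi_u \tag{6}$$
for all but at most $b_u$ ends $\iota\in I_u$. For a vertex leaf $v$, put $\Phi_v=0$ on $\partial v$, $\pi_v=-y(v)$ and $b_v=0$. Then (6) holds there too.

*(iv) Alignment.* For a child $u'$ of $u$, let $\varphi_{u'}$ be the median of the vectors $\Phi_u(\iota)-\Phi_{u'}(\iota)$ over $\iota\in\partial u'$. Put $\varphi_{u'}=0$ if $\partial u'$ is empty.

Say that a node with $\partial u'\ne\emptyset$ *fails* if at least $|\partial u'|/(D+1)$ of these ends violate (6) at $u$ or at $u'$. If it does not fail, Proposition 4(3) gives $\varphi_{u'}\cdot\lambda\approx\pi_u-\pi_{u'}$. A violation at a node is counted for that node and for at most one child. Hence
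$$\sum_{u'\text{ fails}}|\partial u'|\le2(D+1)\sum_ub_u.$$

Let $\Phi^0(v)$ be the sum of the vectors $\varphi$ on the path from the leaf $v$ to its root. If an edge $e$ has no end in $\partial u'$ for any failing $u'$, telescoping along its forest path gives $\nabla_e\Phi^0\cdot\lambda\approx\nabla_ey$. Therefore $(a_e+\nabla_e\Phi^0)\cdot\lambda\approx0$ for all but $t_2=O(Q\Gamma t)$ edges.

Apply Proposition 4(2) to the vectors $a_e+\nabla_e\Phi^0$ with parameter $t_2$, and let $U$ be the flagged set. Then $|U|\le Q^2N^{o(1)}t$, and the total time is $Q^2N^{1+o(1)}$. ∎

### 7.2 From a polynomial factor to a constant

**Proposition 7.** Apply Proposition 6, with $t\le N$, to a graph $H$ with polynomially bounded positive integer weights. Let $F$ be the set of edges outside $U$. Let $H$ then undergo at most $t$ updates, with inserted edges joining $U$. In $N^{1+o(1)}$ further time, one can maintain a map $\Phi_H:V\to\mathbb R^D$, at most $D$ linear forms $\zeta_j$, and numbers $\theta_{ej}$ such that
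$$(a_e+\nabla_e\Phi_H)\cdot\lambda=\sum_j\theta_{ej}\zeta_j(\lambda)\quad(e\in F),\qquad \sum_{e\in F}w_e|\theta_{ej}|\le1, \tag{7}$$
$$\nu_H(\lambda):=\sum_j|\zeta_j(\lambda)|\le O(1)\,\|(\lambda,y)\|_H\quad\text{for all }(\lambda,y). \tag{8}$$
These objects change only $O(\log N)$ times.

*Proof.* Apply Proposition 4(1) to the initial vectors $a_e+\nabla_e\Phi^0$ with $e\in F$. Let the basis have $D'$ vectors. If $D'=0$, take $\Phi_H=\Phi^0$. Otherwise let $\alpha(\lambda)\in\mathbb R^{D'}$ list their products with $\lambda$. Then $(a_e+\nabla_e\Phi^0)\cdot\lambda=r_e\cdot\alpha(\lambda)$ with polynomially bounded $r_e$. Potentials are zero on vertices inserted later.

At any time, all but at most $t$ original edges are present, and their values are at most $\|(\lambda,y)\|_H$ in absolute value. Proposition 6 therefore gives a constant $c$ with
$$N^{-c}|\alpha(\lambda)|_1\le\|(\lambda,y)\|_H.$$
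Round each $r_e$ to $\tilde r_e$ on a grid of mesh $N^{-O(1)}$, so finely that $\sum_Fw_e|(r_e-\tilde r_e)\cdot\alpha|\le N^{-c}|\alpha|_1$ for all $\alpha$. Define
$$f(\alpha)=\min_y\sum_{e\in F}w_e|\tilde r_e\cdot\alpha+\nabla_ey|+N^{-c}|\alpha|_1.$$
This is a norm. It can only decrease over time, and $f(\alpha(\lambda))\le3\|(\lambda,y)\|_H$.

By duality, the minimum in $f$ is the largest profit of a circulation on $F$ with bounds $\pm w_e$ and profits $\tilde r_e\cdot\alpha$. So for a rational $\alpha$ of $O(\log N)$ bits, (T2) finds a minimizer and detects the first moment at which $f(\alpha)\le1$.

Maintain a basis $u_1,\dots,u_{D'}$ with $f(u_j)\le1$, starting from the unit vectors scaled by $N^{-O(1)}$. Monitor the constantly many vectors $\sum_jn_ju_j$ with integers $n_j$ satisfying
$$2\le\max_j|n_j|\le2(2D')^{D'}.$$
Whenever one of them has $f\le1$, substitute it for some $u_j$ with $|n_j|\ge2$, and restart the monitors.

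Each exchange at least doubles the absolute determinant. The basis stays in its initial lattice, and $|u_j|_1\le N^c$. Hence there are $O(\log N)$ exchanges, and all monitored vectors have $O(\log N)$ bits.

Suppose no exchange is possible, and let $|z|_\infty=2$. By Dirichlet's approximation theorem, there are an integer $1\le\ell\le(2D')^{D'}$ and integers $n_j$ with $|\ell z_j-n_j|\le1/(2D')$. Then $\max_j|n_j|=2\ell$, so
$$1<f\Big(\sum_jn_ju_j\Big)\le\ell\,f\Big(\sum_jz_ju_j\Big)+\tfrac12.$$
By homogeneity, $|z|_1=O(f(\sum_jz_ju_j))$ for all $z$. Define the forms $\zeta_j$ by $\alpha(\lambda)=\sum_j\zeta_j(\lambda)u_j$. This gives (8).

Let $y_j$ be a minimizer for $u_j$, computed when $u_j$ enters the basis. Put
$$\Phi_H\lambda=\Phi^0\lambda+\sum_j\zeta_j(\lambda)y_j,\qquad \theta_{ej}=r_e\cdot u_j+\nabla_ey_j.$$
The last term of $f$ covers the rounding error, so (7) holds. ∎

## 8. Solution of the dynamic graph problem

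We now prove Proposition 2. Scale the weight unit to 1. Fix an integer $L>\max(4/\delta_0,2)$ and put $\rho=M^{1/L}$.

From now on let $\gamma$ be a sufficiently small fixed power of $M$. It dominates the constants, all subpolynomial factors, and the factor $N^\eta$ of Proposition 6 for a suitable $\eta$. Choose it so that every bound $\rho^2\gamma^{O(L)}$ below is at most $\kappa$.

### 8.1 The recursion

An *instance* at depth $i$ maintains a labelled graph $H$ under at most $N=M/\rho^i$ updates, not counting charge changes. Depth 0 is the input graph, and the last depth is $L-2$. Since $N\ge\rho^2$, all weights are polynomial in $N$.

Above the last depth, put $t=\lfloor N/(\rho\gamma^3)\rfloor$ and divide the updates into *epochs* of $t$ updates. Run Propositions 6 and 7 in each epoch.

One copy of (T1) runs for the whole life of the instance and maintains a forest $T$ for the edge set $F$. At the start of an epoch, it receives only the $O(\gamma t)$ edges that pass between $U$ and $F$.

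Epochs are divided into *phases*. A new phase begins with each epoch, with each change of the objects in Proposition 7, and whenever $T$ has changed more than $t$ times in the current phase. At that moment we discard the child instance, clear all marks, and take a rooted copy $T^0$ of the current forest.

During a phase we *mark* the following nodes, together with all their ancestors in $T^0$:

- the ends of the edges of $U$;
- new vertices and new nodes;
- the ends of a forest edge, just before it is inserted, deleted or given a new capacity.

The subtree of an unmarked node is therefore entirely unmarked. It is unchanged in $T$, and is attached to the rest only by its original parent edge, if it has one.

The child instance $H'$ has the marked nodes as vertices. It has two kinds of edges:

- each $e\in U$, with weight $w_e$ and label $a_e+\nabla_e\Phi_H$;
- each edge $f$ of $T$ with both ends marked, with weight $c_f$ and label 0.

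In one phase the child receives $O(\gamma^2t)\le N/\rho$ updates, as required.

At the last depth, every update starts a new epoch with $t=0$. Then $U$ is empty, nothing is marked, and there is no child.

### 8.2 Properties (a) and (b)

Let $\bar v$ be the nearest marked ancestor of $v$, possibly $v$ itself. A term involving $\bar v$ is zero if there is no such ancestor. With primes denoting the child's objects, define
$$\Phi(v)=\Phi_H(v)+\Phi'(\bar v),\qquad \nu=\nu_H+\nu'.$$
The family of sets has two parts:

- for each unmarked node $u$, the set $X_u$ of vertices in its subtree, priced at the capacity of its parent edge, or at 0 if $u$ is a root;
- for each set $X'$ of the child, the set $\{v:\bar v\in X'\}$, at the same price.

Given $y'$ on the child, put $y(v)=\Phi_H(v)\cdot\lambda+y'(\bar v)$. An edge of $U$ has the same value as its copy in $H'$. The function $v\mapsto y'(\bar v)$ is constant across every forest edge with an unmarked end. So (3) and (7) give
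$$\|(\lambda,y)\|_H\le\nu_H(\lambda)+\|(\lambda,y')\|_{H'}.$$
By induction, this proves (a) for $\Phi$ and for the sets inherited from the child. For $X_u$, use (3) and the fact that no edge of $U$ has an end in $X_u$.

For (b), take any $(\lambda,y)$ and put $z=y-\Phi_H\lambda$. By (7) and (8),
$$\sum_{e\in F}w_e|\nabla_ez|=O(\|(\lambda,y)\|_H).$$
Extend $z$ to $T$ by (4), and let $y'$ be its restriction to the marked nodes. For unmarked $u$, put $z_u=z(u)-z(\text{parent of }u)$, or $z_u=z(u)$ at a root. Then
$$z(v)=y'(\bar v)+\sum_uz_u1_{X_u}(v),$$
$$\nu_H(\lambda)+\|(\lambda,y')\|_{H'}+\sum_uc(X_u)|z_u|=O(\gamma)\,\|(\lambda,y)\|_H.$$
Decomposing $(\lambda,y')$ in the child proves (b) with factor $\gamma^{O(L)}\le\kappa$.

### 8.3 Properties (c) and (d), and the running time

Store $\bar v$ explicitly. It changes $O(\gamma)$ times per vertex in a phase, since it only moves down a root path of $T^0$.

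Store the total charge of every subtree of $T^0$, and keep the ratios $|g(X_u)|/c(X_u)$ of the unmarked non-root nodes in a heap. Give each vertex $u$ of the child the charge $g(\{v:\bar v=u\})$. A charge change updates one root path and causes at most one charge change in the child. Marking a node causes at most two. Each instance also keeps $\sum_vg(v)\Phi_H(v)$. Combining these data over the depths gives (c).

For (d), store $\Lambda$ once. In each instance, represent
$$Y(v)=Y_0(v)+\Phi_H(v)\cdot\Lambda+\sum_{u\text{ unmarked}:\,v\in X_u}Y_u+Y'(\bar v).$$
A move changes $\Lambda$ or one number $Y_u$. When an update changes this representation at $v$, correct $Y_0(v)$ so that $Y(v)$ is preserved. A query takes $\gamma^{O(1)}$ time.

The sparsifier of an instance receives $O(\gamma N)$ updates, so it makes $O(\gamma^2N)$ changes. Above the last depth there are therefore $O(\gamma^2N/t)\le\rho\gamma^6$ phases. Hence the bounds $N$ of all instances ever created at depth $i$ sum to at most $M\gamma^{6i}$.

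A phase costs $N\gamma^{O(1)}$ apart from its child, charge changes, moves and queries. An instance at the last depth has at most $N=\rho^2$ phases. The total time so far is $M\rho^2\gamma^{O(L)}$.

### 8.4 Property (e)

We build one acyclic network over all current instances. It contains their dependency graphs, one further node for each edge of each instance, and a source for each form $\zeta_j$. Besides the arcs of the dependency graphs, it has arcs

- from the child's copy of $e\in U$ to $e$;
- from the child's copy of a forest edge $f$ to the dependency node of $f$;
- from the dependency node of $e\in F$ to $e$;
- from the source $\zeta_j$ to each $e\in F$.

Arcs of the last kind have coefficient $|\theta_{ej}|$, and all others have coefficient 1. At most $\Pi=\gamma^{O(L)}$ paths end at any node.

A move $(\lambda,\Phi\lambda)$ injects $|\zeta_j(\lambda)|$ at each source. A move $z1_X$, where $X$ comes from an unmarked node $u$, injects $|z|$ at the dependency node of the parent edge of $u$.

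Suppose each node copied what it receives to all its outgoing arcs, multiplied by their coefficients. Then the amount reaching an edge would bound the change in its value. This follows by induction from the last depth. An edge of $U$ changes exactly as its copy does. An edge of $F$ changes by the term in (7) plus the differences along its forest path.

Put $W(e)=w_e$ for edges of the input graph. For every other node, let $W$ be the sum over its outgoing arcs of the coefficient times $W(\text{head})$. By (T1) and induction, an edge at depth $i$ has $W(e)\le\gamma^{2i}w_e$. Likewise, the dependency node of a forest edge $f$ at that depth has $W\le\gamma^{2i+2}c_f$, and by (7) a source has $W\le\gamma^{2i}$.

Define the *mass* of an amount as that amount times $W$ of the node that receives it. Each move injects mass at most $\gamma^{O(L)}$, and propagation conserves mass.

We propagate lazily. Each arc holds a pending amount, and we *discharge* it to its head when its mass exceeds $\sigma/(2\Pi)$. To implement this, keep at each node a counter of the amount received, and at each arc the last counter value it read. A heap at each node orders the outgoing arcs by the counter value at which they become due. A discharge then takes $O(\log M)$ time.

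Report an input edge $e$ when it has received $\sigma/(2w_e)$ since its insertion or last report. At most $\Pi$ arcs lie upstream of $e$, so the amount still owed to it is at most $\sigma/(2w_e)$. This is the accuracy required in (e).

Before inserting or deleting a network arc, discharge in topological order all arcs upstream of its tail, and then the arc itself if it is present. A new arc starts empty. The values of $W$ change only at nodes whose incoming arcs are now empty. So the modification changes neither the pending mass nor the amount owed to any input edge. It costs $O(\Pi\log M)$ time, after which we discharge any arcs that have become due.

After $J$ moves, the injected mass is at most $J\gamma^{O(L)}$. Each report consumes mass at least $\sigma/2$, so there are at most $\kappa J/\sigma$ reports. Each unit of mass crosses at most $\Pi$ arcs, so there are at most $J\gamma^{O(L)}/\sigma$ discharges of due arcs. The network is modified $M\rho^2\gamma^{O(L)}$ times. The total time is $O(\kappa M/\sigma)$, which proves Proposition 2. ∎

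**Remark.** On rational input, all numbers have polynomial length, so the algorithm is strongly polynomial. Labels at each of the constantly many depths are linear combinations of labels at the preceding depth, with coefficients of polynomial length. Weights and charges are short rationals. Each move is computed from these data alone. The stored potentials and counters are sums of polynomially many products of a bounded number of such quantities.

## 9. Conclusion

The average benefit of a periodic drone fleet can be maximized deterministically in $O(m^{1+\delta})$ time, for every fixed $\delta>0$, with arbitrary real profits and polynomially bounded lags. This improves the $O(n^3)$ bound of [1] to nearly the size of the input. Limits on the fleet size can be imposed within the same bound.

Two restrictions remain. First, the side constraints in Theorem 2 must have polynomially bounded integer coefficients, because the proof needs the nonzero coordinates of the optimum to be at least $m^{-O(1)}$. Second, under side constraints the theorem optimizes over the polytope, not over its integer points. For fleet-size limits, Proposition 1 turns the answer into an optimal schedule, whose period may be longer than that of the timetable.

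## References

1. Kats, V., Levner, E. (2024). Maximizing the average environmental benefit of a fleet of drones under a periodic schedule of tasks. *Algorithms* 17.
2. Karzanov, A.V., Livshits, E.M. (1978). Minimal quantity of operators for serving a homogeneous linear technological process. *Automation and Remote Control* 39.
3. Orlin, J.B. (1982). Minimizing the number of vehicles to meet a fixed periodic schedule. *Operations Research* 30, 760–776.
4. Orlin, J.B. (1984). Minimum convex cost dynamic network flows. *Mathematics of Operations Research* 9, 190–207.
5. Gassner, E., Klinz, B. (2010). A fast parametric assignment algorithm with applications in max-algebra. *Networks* 55, 61–77.
6. Megiddo, N. (1979). Combinatorial optimization with rational objective functions. *Mathematics of Operations Research* 4, 414–424.
7. Radzik, T. (1992). Newton's method for fractional combinatorial optimization. *FOCS*.
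8. Shigeno, M., Saruwatari, Y., Matsui, T. (1995). An algorithm for fractional assignment problems. *Discrete Applied Mathematics* 56, 333–343.
9. Kabadi, S.N., Punnen, A.P. (2008). A strongly polynomial simplex method for the linear fractional assignment problem. *Operations Research Letters* 36, 402–407.
10. Fredman, M.L., Tarjan, R.E. (1987). Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM* 34, 596–615.
11. Tardos, É. (1986). A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research* 34, 250–256.
12. Norton, C.H., Plotkin, S.A., Tardos, É. (1992). Using separation algorithms in fixed dimension. *Journal of Algorithms* 13.
13. Cohen, E., Megiddo, N. (1994). Algorithms and complexity analysis for some flow problems. *Algorithmica* 11, 320–340.
14. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
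15. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*; arXiv:2309.16629.
16. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Meierhans, S., Probst Gutenberg, M., Sachdeva, S. (2024). Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. *FOCS*; arXiv:2407.10830.
17. Maximum flow and minimum-cost flow in near-linear time (2026). arXiv:2612.21496.
18. Hair, I.M., Li, G.Z., Li, J., Zhang, J. (2026). Bellman-Ford in almost-linear time. arXiv:2607.19346.
19. Chubanov, S. (2015). A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming* 153.
20. Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74.
21. Agarwal, P.K., Har-Peled, S., Yu, H. (2008). Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry* 39.
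22. Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2. *Geometric and Functional Analysis* 20.
23. Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., Waarts, O. (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM* 44.
24. Kyng, R., Meierhans, S., Probst Gutenberg, M. (2024). A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications. *STOC*; arXiv:2311.06402.
25. Linial, N., London, E., Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 215–245.
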